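# THE EXACT PRICE OF LEARNING THE WHOLE KERNEL FOR A NOT TOO SMOOTH DENSITY

Claude

*Autonomous unpublished manuscript*

Key Words and Phrases: Kernel density estimation, choice of kernel, cross-validation, oracle inequality, Riesz product

AMS Subject Classifications: Primary 62G07, Secondary 62G20, 42A55

## ABSTRACT

A bounded density on the $d$-dimensional torus is estimated under mean integrated square error. One cross-validated estimator is shown to compete with all kernel estimators at once, of every order, shape and bandwidth. Suppose the kernel has $L^1$ norm at most $A$, and frequencies beyond the first $N$ are negligible. Apart from a factor $1+\epsilon$ and a term of order $n^{-1}\log n$, the price of not knowing the kernel is then of order

$$n^{-1}A^2\log(N/A^2)\,\log\log(N/A^2).$$

When $N/A^2$ is large and $n$ is large enough, no estimator can reduce this order. Hence, in a Sobolev ball and for fixed $A$, the best kernel can be matched uniformly if and only if the densities are required to have many more than $\log n\,\log\log n$ effective Fourier coefficients. For piecewise smooth densities on the circle with jumps or kinks, the estimator asymptotically attains the Watson–Leadbetter bound for the best of all kernels. The upper bound extends to densities on $\mathbb R^d$ supported in a known cube.

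## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a sample from a bounded density $f$ on the torus $\mathbb T=(\mathbb R/\mathbb Z)^d$. Any real $K\in L^2(\mathbb T)$ will be called a kernel, so the bandwidth is regarded as part of $K$. The corresponding estimator is

$$\hat f_K(x)=\frac1n\sum_{i=1}^nK(x-X_i).$$

Write $e_k(x)=e^{2\pi ik\cdot x}$, and let $\theta_k$ and $\lambda_k$, $k\in\mathbb Z^d$, be the Fourier coefficients of $f$ and $K$. The mean integrated square error is

$$\text{(1.1)}\qquad \mathrm{MISE}(K)=\sum_k r_k(\lambda_k),\qquad r_k(\lambda)=|1-\lambda|^2|\theta_k|^2+|\lambda|^2\,\frac{1-|\theta_k|^2}{n}.$$

Marron (ca. 1982) showed that a pre-smoothed form of likelihood cross-validation selects an asymptotically optimal bandwidth, for a weighted version of this criterion, without knowing the smoothness of $f$. His kernel is fixed, and $f$ must be "not too smooth" relative to its order. He regarded this assumption as the main defect of the result, and he also asked how the kernel should be chosen.

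For a fixed kernel the assumption can be avoided. Following Hall (1983), Stone (1984) proved that least squares cross-validation is optimal for every bounded density. But the order and shape of the kernel also depend on the unknown smoothness, and a poor choice of order loses a power of $n$. Watson and Leadbetter (1963) found the best of all kernels for a given $f$. Cline (1990) showed that, for a broad class of densities with singularities, it beats every fixed shape.

Guarantees for a data-driven kernel have concerned restricted families. These include

* families indexed by order (Hall and Marron 1988);
* finite lists (Rigollet and Tsybakov 2007; Lerasle, Magalhães and Reynaud-Bouret 2016);
* multipliers $\lambda_k$ that are blockwise constant or monotone (Efromovich 1985; Rigollet 2006).

Related results for signals in Gaussian noise treat multipliers of bounded variation (Beran and Dümbgen 1998) and multipliers with small $\sum|\lambda_k|$ (Harchaoui, Juditsky, Nemirovski and Ostrovsky 2015). Practical estimates of the best kernel have been proposed by Bernacchia and Pigolotti (2011) and Thornton (2026). Some restriction is unavoidable: in the Gaussian sequence model, imitating the best unrestricted multiplier costs a logarithmic factor (Donoho and Johnstone 1994).

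In this paper no assumption is made on the form of the kernel. The benchmark is

$$M_n(A,f)=\inf\{\mathrm{MISE}(K):\ \|K\|_1\le A\},\qquad A\ge1 .$$

A kernel on $\mathbb R^d$ has the same $L^1$ norm at every bandwidth matrix, and wrapping it around the torus does not increase that norm. A fixed $A$ already admits kernels of all orders, as well as kernels with many separate peaks. The value of $A$ may also grow with $n$.

The cost of competing with this benchmark is determined here up to constant factors, with the qualifications stated in the abstract. It turns out that a "not too smooth" condition reappears. It is now necessary, in the uniform sense, for every method of estimation, and its exact form can be found.

Section 2 gives two examples that show the difficulties. The estimator is defined in section 3, and a measure of smoothness in section 4. The theorems are stated in section 5 and discussed in section 6. Sections 7 to 9 contain the proofs.

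## 2. PATHOLOGIES IN CHOOSING A KERNEL

Ordinary cross-validation cannot be used over this class, even when $A=1$. Its criterion is

$$\|\hat f_K\|_2^2-\frac{2}{n(n-1)}\sum_{i\ne j}K(X_i-X_j).$$

Let $n\ge3$, and let $K$ spread mass $1/\{n(n-1)\}$ uniformly over a small cube of volume $h$ about each difference $X_i-X_j$, $i\ne j$. Almost surely, for small $h$, $\hat f_K$ consists of disjoint cubes, each of mass at most $n^{-2}$. The criterion is then at most

$$\frac1{n^2h}-\frac{2}{n(n-1)h},$$

which tends to $-\infty$ as $h\to0$.

The second difficulty affects all methods. Take $d=1$ and positive integers with $h_{i+1}\ge3h_i$, and put

$$f=1+\sigma\sum_{i=1}^j\sqrt2\cos2\pi h_ix,\qquad K=\prod_{i=1}^j(1+\cos2\pi h_ix).$$

The Riesz product $K$ is nonnegative and has integral one. Also $\lambda_{h_i}=1/2$ and $\|K\|_2^2=(3/2)^j$, so

$$\mathrm{MISE}(K)\le \tfrac14j\sigma^2+n^{-1}(3/2)^j .$$

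Suppose the $h_i$ are hidden among $N$ frequencies and $n\sigma^2$ is a small multiple of $\log N$. One expects that no estimator can find them, so that its error is about $j\sigma^2$. The kernel removes three quarters of this error, and its variance is negligible for $j$ as large as $\log\log N$. This suggests a price of order $n^{-1}\log N\log\log N$. A proof, valid for every $A$, is given in section 8.

## 3. CROSS-VALIDATION OVER EXPONENTIAL KERNELS

Choose one member from each pair $\pm k$ of nonzero frequencies, and list them as $k_1,k_2,\dots$ in order of nondecreasing length. Put

$$\Omega_N=\{0,\pm k_1,\dots,\pm k_N\}.$$

A *code* is a quadruple $c=(a,b,m,S)$. Here $a,b,m$ are nonnegative integers, and $S$ is a multiset of $m$ functions taken from

$$\{\pm\cos2\pi k\cdot x:\ k\in\Omega_{2^b}\}.$$

The length of the code is

$$\Delta(c)=3+a+b+m+\log(\text{number of such multisets}).$$

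It follows that $\sum_ce^{-\Delta(c)}\le1$.

Given $0<\delta\le1/4$, associate with $c$ the functions

$$\text{(3.1)}\qquad P=2^{-a}\delta\sum_{\phi\in S}\phi,\qquad K_c=\frac{2^a\sinh P}{\int\cosh P}.$$

The Fourier coefficients of $K_c$ are then rounded. Let

$$\Psi(t)=\min\Big\{1,\max\Big\{0,\frac{t-\delta}{1-2\delta}\Big\}\Big\},$$

and define

$$\text{(3.2)}\qquad \mu_k=\Psi\Big(\int K_c(x)\cos(2\pi k\cdot x)\,dx\Big)\ \text{ for }k\in\Omega_{2^b},\qquad \mu_k=0\ \text{ otherwise}.$$

The selection is made in stages, which avoids having to fix the size of the validation sample. Let $n\ge16$, and put

$$J=\lfloor\log_2n\rfloor-2,\qquad \delta_j=2^{-j},\qquad n_j=n-\lfloor n\delta_j\rfloor .$$

Start from $g_1\equiv1$. For $j=2,\dots,J$, proceed as follows.

(i) For each code $c$, form the kernel estimator with coefficients (3.2), using $\delta=\delta_j$ and the observations $X_1,\dots,X_{n_j}$. Truncate its values to $[0,1/\delta_j]$, and call the result $g_{j,c}$.

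(ii) Give $g_{j,c}$ the penalty

$$\mathrm{pen}(g_{j,c})=40\,\delta_j^{-3}\,\frac{\Delta(c)+4\log n}{n},$$

and give the previous choice $g_{j-1}$ the penalty zero.

(iii) Among $g_{j-1}$ and the $g_{j,c}$, let $g_j$ minimize

$$\|g\|_2^2-\frac{2}{n_{j+1}-n_j}\sum_{n_j<i\le n_{j+1}}g(X_i)+\mathrm{pen}(g).$$

A minimizer exists because only finitely many codes have length below any given bound. Ties are broken in a fixed order.

The final estimator is $\hat f_n=g_J$. It is a truncated kernel estimator with a data-driven kernel, and it involves no unspecified constants.

## 4. A KERNEL-FREE MEASURE OF SMOOTHNESS

When the kernel is free, smoothness cannot be measured by the bias of one kernel. Instead, count the Fourier coefficients that stand above the noise:

$$D_n(f)=\sum_{k\ne0}\min\{1,n|\theta_k|^2\}.$$

The smoother $f$ is, the more slowly $D_n(f)$ grows.

The function $r_k$ is minimized at $\lambda_k^*=n|\theta_k|^2/\{1+(n-1)|\theta_k|^2\}$. This gives the Watson–Leadbetter bound

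$$W_n(f)=\min_K\mathrm{MISE}(K)=\sum_k\frac{|\theta_k|^2(1-|\theta_k|^2)}{1+(n-1)|\theta_k|^2}.$$

Suppose $f\le B$. Then $\sum|\theta_k|^2\le B$, so at most $2B$ coefficients have $|\theta_k|^2>1/2$. Comparing the remaining terms gives

$$\text{(4.1)}\qquad \tfrac14\{D_n(f)-2B\}\le nW_n(f)\le D_n(f).$$

Next, $|\lambda|^2\le2+2|1-\lambda|^2$ gives $\sum|\lambda_k\theta_k|^2\le2B+2\,\mathrm{MISE}(K)$. By (1.1), therefore,

$$\text{(4.2)}\qquad \|K\|_2^2\le(n+2)\,\mathrm{MISE}(K)+2B .$$

Since $\|K\|_1\le\|K\|_2$, it follows that $M_n(A,f)=W_n(f)$ as soon as $A^2\ge2D_n(f)+2B$. So the range of interest for $A^2$ runs from $1$ up to the order of $D_n(f)$.

## 5. OPTIMALITY THEOREMS

Let

$$\ell(x)=\log(e+x),\qquad \Phi(x)=\ell(x)\,\ell(\ell(x)),$$

so that $\Phi(x)\sim\log x\,\log\log x$ as $x\to\infty$. The effect of high frequencies is measured by

$$\text{(5.1)}\qquad \tau_N=\sum_{k\notin\Omega_N}\min\{1,2|\lambda_k|\}\,|\theta_k|^2 .$$

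This is small if either $f$ or $K$ has small coefficients outside $\Omega_N$.

**Theorem 1:** There is an absolute constant $C$ with the following property. Let $n\ge16$, $f\le B$, $0<\epsilon\le1/B$, $A\ge1$ and $N\ge1$. Then for every kernel with $\|K\|_1\le A$,

$$\text{(5.2)}\qquad E\|\hat f_n-f\|_2^2\le(1+\epsilon)\{\mathrm{MISE}(K)+\tau_N\}+\frac{C}{\epsilon^6}\cdot\frac{A^2\Phi(N/A^2)+\log n}{n}.$$

The estimator does not use $B$, $\epsilon$, $A$ or $N$. The next result shows that the term $A^2\Phi(N/A^2)$ has the correct order, including its iterated logarithm.

**Theorem 2:** For each $T\ge0$ there is a constant $C_T$, depending also on $d$, with the following property. Suppose that

$$A\ge1,\qquad N\ge C_TA^2,\qquad n\ge C_TA^2\Phi(N/A^2)\log N,$$

and put

$$u=\log(N/A^2),\qquad \Xi=\tfrac18A^2u\log u .$$

For every estimator $\tilde f$ there is a density $f$, with $\frac12\le f\le\frac32$ and $\theta_k=0$ outside $\Omega_N$, such that

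$$T\,\Xi\le D_n(f)\le n\|f-1\|_2^2\le(T+2)\,\Xi$$

and

$$E\|\tilde f-f\|_2^2\ge M_n(A,f)+\frac{\Xi}{2n}.$$

The kernel $K\equiv1$ shows that $M_n(A,f)\le\|f-1\|_2^2$. Taking $T=0$, the risk is therefore at least $\frac98M_n(A,f)+\Xi/(4n)$, at a density for which $\tau_N=0$.

Together the two bounds say exactly how smooth is too smooth.

**Theorem 3:** Fix $\beta>0$, $R>0$ and $B\ge3/2$, and put $N_n=n^{d/(2\beta+d)}$. Let $A_n\ge1$ satisfy $A_n^2=o(N_n)$, let $\Lambda_n>0$, and define

$$\mathcal F_n=\Big\{f:\ f\le B,\ \ \sum_k|k|^{2\beta}|\theta_k|^2\le R^2,\ \ D_n(f)\ge\Lambda_n\Big\}.$$

There exist estimators $\tilde f_n$ with

$$\text{(5.3)}\qquad \limsup_{n\to\infty}\ \sup_{f\in\mathcal F_n}\frac{E\|\tilde f_n-f\|_2^2}{M_n(A_n,f)}\le1$$

if and only if

$$\text{(5.4)}\qquad \frac{\Lambda_n}{A_n^2\,\Phi(N_n/A_n^2)}\to\infty .$$

When (5.4) holds, (5.3) is achieved by $\hat f_n$. An empty supremum is read as zero.

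For fixed $A$, condition (5.4) says that $\Lambda_n/(\log n\log\log n)\to\infty$. At the other extreme, if $\Lambda_n$ is of order $N_n$, every sequence $A_n=o(\Lambda_n^{1/2})$ is allowed. By section 4, a sufficiently large multiple of $D_n(f)^{1/2}$ would already admit the best of all kernels.

For many familiar densities the restriction on $\|K\|_1$ can be dropped entirely.

**Theorem 4:** Let $d=1$ and let $f$ be bounded. Suppose that, for some $\gamma>1/2$,

$$k^{2\gamma}|\theta_k|^2-\Big|\sum_{i=1}^qc_ie^{2\pi \mathrm ika_i}\Big|^2\to0\qquad(k\to+\infty),$$

where $q\ge1$, the $c_i$ are nonzero, and the $a_i$ are distinct modulo one. Then

$$E\|\hat f_n-f\|_2^2\le\{1+o(1)\}\,W_n(f).$$

Integration by parts shows that this covers every piecewise smooth density with finitely many pieces that has a jump in itself or in one of its derivatives.

Finally, the upper bound does not depend on periodicity.

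**Theorem 5:** Let $f\le B$ be a density on $\mathbb R^d$ that vanishes outside $[0,1]^d$. A modification of $\hat f_n$ satisfies (5.2), with $C$ depending on $d$, for every real $K\in L^2(\mathbb R^d)$ with $\|K\|_1\le A$. Here the MISE is integrated over $\mathbb R^d$, and

$$\tau_N=\int_{\xi\notin\Omega_N+[0,1)^d}\min\{1,2|\kappa(\xi)|\}\,|\varphi(\xi)|^2\,d\xi,$$

where $\kappa$ and $\varphi$ are the Fourier transforms of $K$ and $f$.

## 6. REMARKS

Remark 6.1: For a single bounded density with some positive Sobolev smoothness, Theorem 3 gives

$$E\|\hat f_n-f\|_2^2\le\{1+o(1)\}M_n(A,f)$$

for every fixed $A$, provided that $D_n(f)/(\log n\log\log n)\to\infty$. On the circle it is enough that $\log(1/|\theta_k|)=o(k/\log k)$. Analytic densities on the circle have $D_n(f)=O(\log n)$, so the boundary lies just outside that class. The necessity in Theorem 3 concerns uniform optimality. Failure at each individual density below the boundary is not asserted.

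Remark 6.2: Sobolev smoothness serves only to control $\tau_N$. It is not needed for kernels with $|\lambda_k|\le1/n$ outside $\Omega_N$, since then $\tau_N\le2B/n$. For the usual kernels, with bandwidths at least $1/n$, this holds with $N$ a power of $n$.

Remark 6.3: Several ideas in the proofs are borrowed. Lemma 1 is the mistake bound for multiplicative updates. T. Zhang (2002) used such bounds to control covering numbers. Impagliazzo, Moore and Russell (2014) and Lee (2017) used relative entropy in the same spirit to prove and extend the lemma of Chang (2002) on large Fourier coefficients. Each stage in section 3 is ordinary penalized hold-out selection (Massart 2007). Riesz products are classical in interpolation problems for Fourier coefficients (Drury 1970), and sparse priors are the usual source of logarithmic penalties (Donoho and Johnstone 1994).

Remark 6.4: The power of $\epsilon$ in (5.2) has not been optimized. The separate term $\log n$ is not claimed to be necessary; it is absorbed in the setting of Theorem 3. The lower bound is proved only on the torus. The search in section 3 is over a very large list, and whether (5.2) can be achieved in polynomial time is left open.

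## 7. PROOF OF THEOREM 1

In this section $C$ denotes absolute constants. The first lemma shows that every kernel is close, coefficient by coefficient, to one of the form (3.1) with few terms.

**Lemma 1:** Let $\mathcal D$ be a set of measurable functions from $\mathbb T$ to $[-1,1]$ that is closed under change of sign. Let $\|K\|_1\le A$ and $\delta>0$. Then there are $\phi_1,\dots,\phi_m\in\mathcal D$, with

$$m\le2(A/\delta)^2\log\big(1+2\|K\|_2^2/A^2\big),$$

such that $P=(\delta/A)\sum_i\phi_i$ satisfies

$$\text{(7.1)}\qquad \Big|\int\Big(K-\frac{A\sinh P}{\int\cosh P}\Big)\phi\Big|\le\delta\qquad\text{for all }\phi\in\mathcal D .$$

*Proof.* On $\mathbb T\times\{-1,1\}$, with the uniform probability measure, consider the densities

$$p(x,s)=\frac{2(sK(x))_+}{A}+1-\frac{\|K\|_1}{A},\qquad q_P(x,s)=\frac{e^{sP(x)}}{\int\cosh P}.$$

They satisfy

$$A\,E_p(s\phi)=\int K\phi,\qquad A\,E_{q_P}(s\phi)=\frac{A\int\phi\sinh P}{\int\cosh P}.$$

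Let $I(P)=E_p\log(p/q_P)$, which is nonnegative. By Jensen's inequality,

$$I(0)\le\log E_pp\le\log\big(1+2\|K\|_2^2/A^2\big).$$

Put $\eta=\delta/A$. If (7.1) fails for the current $P$, some $\phi\in\mathcal D$ has $E_p(s\phi)-E_{q_P}(s\phi)>\eta$. Hoeffding's lemma then gives

$$I(P+\eta\phi)-I(P)=-\eta E_p(s\phi)+\log E_{q_P}e^{\eta s\phi}\le-\eta^2+\frac{\eta^2}2 .$$

Starting from $P=0$, such a step can be taken at most $2I(0)/\eta^2$ times. ∎

Write $L(g)=\|g-f\|_2^2$.

**Lemma 2:** With probability at least $1-n^{-3}$, for all $2\le j\le J$ and all codes $c$,

$$L(\hat f_n)\le(1+C\delta_j)\{L(g_{j,c})+2\,\mathrm{pen}(g_{j,c})\}.$$

*Proof.* Fix $j$, write $\delta=\delta_j$, and condition on $X_1,\dots,X_{n_j}$. This fixes every competitor at stage $j$, including $g_{j-1}$. All of them take values in $[0,1/\delta]$. The validation sample has size $\nu=n_{j+1}-n_j\ge\delta n/4$.

For two competitors $g$ and $g'$, use $f\le\delta^{-1}+|f-g|$ to get

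$$\int(g-g')^2f\le\delta^{-1}\big\{\|g-g'\|_2^2+\|g-g'\|_2\|f-g\|_2\big\}\le4\delta^{-1}\{L(g)+L(g')\}.$$

Let $Z$ be the validation mean of $g-g'$ minus its expectation. By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$2|Z|\le2\sqrt{\frac{8\{L(g)+L(g')\}x}{\delta\nu}}+\frac{4x}{3\delta\nu}\le\delta\{L(g)+L(g')\}+\frac{40x}{\delta^3n}.$$

Take $x=x(g)+x(g')$, where $x(g_{j,c})=\Delta(c)+4\log n$ and $x(g_{j-1})=0$. The last term is then $\mathrm{pen}(g)+\mathrm{pen}(g')$. Over all pairs of distinct competitors, the failure probability is at most $4n^{-4}$.

The unpenalized criteria of $g$ and $g'$ differ by $L(g)-L(g')-2Z$. So the definition of $g_j$ gives, for every competitor $g$,

$$(1-\delta)L(g_j)\le(1+\delta)L(g)+2\,\mathrm{pen}(g).$$

There are fewer than $n/4$ stages, so this holds at all of them with probability at least $1-n^{-3}$. Apply it with $g=g_{j,c}$ at stage $j$, and with the previous choice at each later stage. The lemma follows because

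$$\prod_{i\ge j}\frac{1+\delta_i}{1-\delta_i}\le1+C\delta_j .\qquad ∎$$

To prove the theorem, first replace $K$ by its even part. This replaces $\lambda_k$ by its real part, and does not increase $\mathrm{MISE}(K)$, $\|K\|_1$ or $\tau_N$. Write $V=\|K\|_2^2$.

Choose $j$ so that $\delta=\delta_j$ lies in $(c_0\epsilon/2,c_0\epsilon]$, where $c_0\le1/4$ is a small absolute constant. Note that $L(\hat f_n)\le n^2+B$ always. If $j>J$, then $n\le C/\epsilon$, and this crude bound already gives (5.2). So assume $j\le J$.

Take $a$ and $b$ with $A\le2^a<2A$ and $N\le2^b<2N$. Apply Lemma 1, with $2^a$ in place of $A$, to the signed cosines with frequencies in $\Omega_{2^b}$. It produces a code $c$. It remains to bound the risk and the penalty of $g_{j,c}$.

*The risk.* If $|t-\lambda|\le\delta$, the definition of $\Psi$ gives

$$0\le\Psi(t)\le\frac{|\lambda|}{1-2\delta},\qquad 0\le1-\Psi(t)\le\frac{|1-\lambda|}{1-2\delta}.$$

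Hence $r_k(\mu_k)\le(1-2\delta)^{-2}r_k(\lambda_k)$ for $k\in\Omega_{2^b}$. For the other frequencies,

$$r_k(0)=|\theta_k|^2\le r_k(\lambda_k)+\min\{1,2|\lambda_k|\}|\theta_k|^2 .$$

Using $n_j\ge(1-\delta)n$ observations increases the risk by a factor of at most $(1-\delta)^{-1}$. Truncation cannot increase it, since $f\le B\le1/\delta$. Thus

$$\text{(7.2)}\qquad E\,L(g_{j,c})\le(1+C\delta)\{\mathrm{MISE}(K)+\tau_N\}.$$

*The penalty.* The multiset in $c$ has size

$$m\le m^*=8(A/\delta)^2\,\ell(2V/A^2),$$

and $m^*\ge A^2$. There are at most $6N$ functions to choose from. So the logarithm of the number of multisets is at most

$$m^*\log\frac{e(m^*+6N)}{m^*}\le Cm^*\ell(N/A^2).$$

Also $3+a+b\le CA^2\ell(N/A^2)$. Hence, with $w=C\delta^{-5}\ell(N/A^2)$,

$$n\,\mathrm{pen}(g_{j,c})\le wA^2\,\ell(2V/A^2)+C\delta^{-3}\log n .$$

For $\alpha>0$ and $z\ge0$ one has $e+z\le(e+1/\alpha)(1+\alpha z)$, and so $\ell(z)\le\ell(1/\alpha)+\alpha z$. With $\alpha=\delta/(2w)$ this gives

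$$wA^2\ell(2V/A^2)\le wA^2\ell(2w/\delta)+\delta V\le C\delta^{-6}A^2\Phi(N/A^2)+\delta V .$$

By (4.2), $\delta V\le2\delta n\,\mathrm{MISE}(K)+2$. Therefore

$$\text{(7.3)}\qquad \mathrm{pen}(g_{j,c})\le2\delta\,\mathrm{MISE}(K)+C\delta^{-6}\,\frac{A^2\Phi(N/A^2)+\log n}{n}.$$

Insert (7.2) and (7.3) in Lemma 2. The exceptional event contributes at most $(n^2+B)n^{-3}$. For $c_0$ small enough, (5.2) follows. ∎

## 8. PROOF OF THEOREM 2

Fix $T$ and $d$. It suffices to prove the conclusion for all large indices along an arbitrary sequence of triples $(A,N,n)$ with

$$\text{(8.1)}\qquad u\to\infty,\qquad n^{-1}\,\Xi\log N\to0 .$$

All limits below are taken along such a sequence. Put

$$w=\log u,\qquad t=\frac1A,\qquad \rho=\frac{wA^2}{N}=we^{-u},\qquad \sigma^2=\frac{u}{8n},\qquad \sigma_0^2=\frac{T\,\Xi}{nN}.$$

Then $\rho Nt^2=w$, $\rho N\sigma^2=\Xi/n$, $\rho N\to\infty$ and $n\sigma_0^2\to0$.

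In sums and products, $k$ now runs over $k_1,\dots,k_N$, and $c_k(x)=\cos2\pi k\cdot x$. Let the $\xi_k$ be Bernoulli$(\rho)$ variables and let $s_k,s_k'$ be uniform signs, all independent. Consider the random function

$$f=1+\sqrt2\sum_k\big\{\sigma\xi_ks_k\,c_k(x)+\sigma_0s_k'\sin2\pi k\cdot x\big\}$$

and the event

$$\mathcal E=\Big\{\|f-1\|_\infty\le\tfrac12,\ \ \sum_k\xi_k\le2\rho N\Big\}.$$

On $\mathcal E$, $f$ is a density with $n\|f-1\|_2^2\le(T+2)\Xi$. Since $|\theta_{\pm k}|^2\ge\sigma_0^2/2$ and $n\sigma_0^2\to0$, it also has $D_n(f)\ge T\,\Xi$.

It will be shown that no estimator does appreciably better than the constant $1$, while a suitable kernel removes three quarters of the error due to the cosine terms.

**Lemma 3:** Uniformly over estimators $\tilde f$,

$$E\big[\|\tilde f-f\|_2^2\,1_{\mathcal E}\big]\ge\{T+1-o(1)\}\,\Xi/n .$$

*Proof.* Write $f=1+\sum_i\omega_i\phi_i$, where the $\phi_i$ are the $2N$ orthonormal sines and cosines. Let $f_i=f-\omega_i\phi_i$. Let $\mathcal E_i$ be the event that $\|f_i-1\|_\infty\le1/4$ and that $f_i$ has at most $2\rho N-1$ nonzero cosine terms. This event is independent of $\omega_i$. It implies $\mathcal E$ eventually, because $\sigma$ and $\sigma_0$ tend to zero.

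The probability of $\mathcal E_i$ tends to one, uniformly in $i$. Indeed, the bound on the number of terms follows from Chebyshev's inequality. Given that bound, Hoeffding's inequality for the signs gives, at each point $x$,

$$P\{|f_i(x)-1|>1/8\}\le2\exp(-c_Tn/\Xi)$$

for some $c_T>0$. By Bernstein's inequality for trigonometric polynomials, $\|f_i-1\|_\infty$ is at most twice the maximum of $|f_i-1|$ over a grid of $(C_dN)^d$ points. Now use (8.1).

Condition on $f_i$, within $\mathcal E_i$. Then $\omega_i$ equals $\pm v$ with probability $\pi/2$ each, and is zero otherwise. Here $(v,\pi)=(\sigma,\rho)$ for a cosine and $(v,\pi)=(\sigma_0,1)$ for a sine.

Let $L_\pm$ be the likelihood ratios of the sample under $f_i\pm v\phi_i$ relative to $f_i$, and let $E_0$ denote expectation under $f_i$. Since $f_i\ge3/4$,

$$E_0L_\pm^2=\Big(1+v^2\int\phi_i^2/f_i\Big)^n\le e^{2nv^2}.$$

The Bayes risk for $\omega_i$ is $\pi v^2$ minus the second moment of the posterior mean. That second moment is

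$$\frac{\pi^2v^2}{4}\,E_0\,\frac{(L_+-L_-)^2}{1-\pi+\pi(L_++L_-)/2}.$$

For a cosine it is at most $\rho^2\sigma^2e^{u/4}=o(\rho\sigma^2)$. For a sine it is at most

$$\tfrac12\sigma_0^2\,E_0|L_+-L_-|\le\sigma_0^2\big(e^{2n\sigma_0^2}-1\big)^{1/2}=o(\sigma_0^2).$$

So the squared error of the $i$th coefficient of $\tilde f$, integrated over $\mathcal E_i$, is at least $\{1-o(1)\}E\omega_i^2$. Sum over $i$, and use Bessel's inequality and $\sum E\omega_i^2=(T+1)\Xi/n$. ∎

**Lemma 4:** With probability tending to one there is an even kernel $K$, depending on the $\xi_k$, with $\int K=1$ and $\|K\|_1\le A$, such that

$$\|K\|_2^2=O_p(A^2u),\qquad \sum_k\xi_k(\lambda_k-\tfrac12)^2=o_p(\rho N).$$

*Proof.* Consider the nonnegative Riesz products

$$R_\pm=\prod_k(1\pm t\xi_kc_k).$$

When $A$ is large there are too many factors for the exact identities of section 2 to hold, and a small set of points has to be removed. Put

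$$U(x)=\rho t\sum_kc_k(x),\qquad G(x,y)=\rho t^2\sum_kc_k(x)c_k(y).$$

By orthogonality, $\|U\|_2^2\le\rho w$ and $\|G\|_2^2\le\rho w$. Also $|G|\le w$. Let $\eta=(\rho w)^{1/4}$, which tends to zero. The symmetric set $H=\{|U|\le\eta\}$ has measure at least $1-\eta^2$.

Use $z-z^2\le\log(1+z)$ for $|z|\le1/2$, and $1+z\le e^z$. For $x,y\in H$, independence gives

$$ER_\pm(x)=\prod_k\{1\pm\rho tc_k(x)\}\ge e^{-\eta-\rho w},\qquad E\{R_\pm(x)R_\pm(y)\}\le e^{2\eta+G(x,y)} .$$

Moreover,

$$\iint e^G\le1+e^w\|G\|_1\le1+u\sqrt{\rho w}\to1 .$$

Writing $Z_\pm=\int_HR_\pm$, it follows that

$$\text{(8.2)}\qquad E(Z_\pm-1)^2\to0,\qquad E\int_HR_\pm^2\le e^{2\eta+w}=O(u).$$

Next let $Y_k^\pm=\int_HR_\pm c_k$, and let $R_\pm^{(k)}$ be the product with its $k$th factor omitted. When $\xi_k=1$, the identity $c_k^2=(1+c_{2k})/2$ gives

$$Y_k^\pm\mp\frac t2=\pm\frac t2\Big(\int_HR_\pm^{(k)}-1\Big)+\int_HR_\pm^{(k)}c_k\pm\frac t2\int_HR_\pm^{(k)}c_{2k}.$$

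The function $R_\pm^{(k)}$ is independent of $\xi_k$, and has the law of $R_\pm$ given $\xi_k=0$. So for any nonnegative functional $F$,

$$E\big[\xi_kF(R_\pm^{(k)})\big]\le\frac{\rho}{1-\rho}\,EF(R_\pm).$$

Apply this to the squares of the three terms and sum over $k$. By Bessel's inequality and (8.2),

$$\text{(8.3)}\qquad E\sum_k\xi_k\Big(Y_k^\pm\mp\frac t2\Big)^2\le C\rho\Big\{Nt^2E(Z_\pm-1)^2+E\int_HR_\pm^2\Big\}=o(w).$$

When $Z_+$ and $Z_-$ are positive, define

$$K=\frac{A+1}{2}\,\frac{R_+1_H}{Z_+}-\frac{A-1}{2}\,\frac{R_-1_H}{Z_-}.$$

This kernel is even, has integral one, and has $\|K\|_1\le A$. The bound on $\|K\|_2^2$ follows from (8.2). Its coefficients are

$$\lambda_k=\frac{A+1}{2Z_+}\,Y_k^+-\frac{A-1}{2Z_-}\,Y_k^- .$$

If $Y_k^\pm$ is replaced by $\pm t/2$, this becomes $\frac12+o_p(1)$, the same for all $k$. By (8.3), the squared errors of that replacement, summed over $\{k:\xi_k=1\}$, are $o_p(A^2w)=o_p(\rho N)$. ∎

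For the kernel of Lemma 4, $\|K\|_2^2$ is both $o_p(\Xi)$ and $o_p(N)$. Also $\sum\xi_k=\rho N\{1+o_p(1)\}$. So on $\mathcal E$, (1.1) gives

$$\mathrm{MISE}(K)\le\sigma^2\sum_k\xi_k(1-\lambda_k)^2+\sigma_0^2\big(\sqrt N+\|K\|_2\big)^2+\frac{\|K\|_2^2}{n}=\Big\{T+\frac14+o_p(1)\Big\}\frac{\Xi}{n}.$$

On $\mathcal E$ one always has $M_n(A,f)\le(T+2)\Xi/n$. By bounded convergence,

$$E\big[M_n(A,f)\,1_{\mathcal E}\big]\le\{T+\tfrac14+o(1)\}\,\Xi/n .$$

Subtract this from the bound of Lemma 3. The difference is at least $\{\frac34-o(1)\}\Xi/n$. Hence some $f$ in $\mathcal E$ has excess risk at least $\Xi/(2n)$. ∎

## 9. PROOFS OF THEOREMS 3, 4 AND 5

*Proof of Theorem 3.* Put $x_n=N_n/A_n^2$ and $\Xi_n=A_n^2\Phi(x_n)$. Then $\Xi_n\ge A_n^2$. Also $\Xi_n\ge c\log n$ for some $c>0$, as is seen by treating separately the cases $A_n^2\ge N_n^{1/2}$ and $A_n^2<N_n^{1/2}$. Note that $|k_N|$ is of order $N^{1/d}$.

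Suppose (5.4) holds. By (4.1), eventually $nM_n(A_n,f)\ge\Lambda_n/8$ on $\mathcal F_n$. Apply Theorem 1 with

$$N=\lceil(n/A_n^2)^{d/(2\beta)}\rceil .$$

Uniformly on $\mathcal F_n$,

$$\tau_N=O(N^{-2\beta/d})=O(A_n^2/n).$$

Also $N/A_n^2\le2x_n^{1+d/(2\beta)}$ for large $n$, so $\Phi(N/A_n^2)=O(\Phi(x_n))$. For fixed $\epsilon$, all the additive terms in (5.2) are thus $O(\Xi_n/n)=o(\Lambda_n/n)$. Letting $\epsilon\to0$ gives (5.3).

Suppose instead that $\Lambda_n=O(\Xi_n)$ along a subsequence. Apply Theorem 2 with $N=\lceil A_nN_n^{1/2}\rceil$. Then $N/A_n^2\sim x_n^{1/2}\to\infty$, so $\Xi$ is of the same order as $\Xi_n$. Fix $T$ so that $T\,\Xi\ge\Lambda_n$ along the subsequence. The condition on $n$ holds eventually, because $\Xi_n=o(N_n)$ and $N_n\log n=o(n)$.

The resulting density satisfies

$$\sum_k|k|^{2\beta}|\theta_k|^2=O\big(N_n^{2\beta/d}\,\Xi_n/n\big)=O\big(\Phi(x_n)/x_n\big)\to0,$$

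so it belongs to $\mathcal F_n$. Its risk ratio is at least $1+1/(2T+4)$, which contradicts (5.3). ∎

*Proof of Theorem 4.* Let $y_k$ be the squared modulus in the hypothesis, and put $\nu=n^{1/(2\gamma)}$. The sequence $y_k$ is bounded, and its average over $\nu\le k\le2\nu$ tends to $\sum|c_i|^2>0$. Hence $D_n(f)\ge c\nu$ for some $c>0$ and all large $n$. By (4.1), $nW_n(f)$ is also at least of order $\nu$.

Fix $0<\eta<1/4$ and write $t=|k|/\nu$. Uniformly for $\eta\le t\le1/\eta$, the quantity $n|\theta_k|^2$ is bounded and

$$\lambda_k^*=\frac{y_{|k|}}{y_{|k|}+t^{2\gamma}}+o(1).$$

For real $\lambda$,

$$r_k(\lambda)-r_k(\lambda_k^*)\le(\lambda-\lambda_k^*)^2\,\frac{1+n|\theta_k|^2}{n}.$$

So by Weierstrass's theorem there is a polynomial $p(t,y)$, not depending on $n$, such that for large $n$

$$\sum_{\eta\le t\le1/\eta}\big\{r_k(p(t,y_{|k|}))-r_k(\lambda_k^*)\big\}\le\frac{\eta\nu}{n}.$$

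Take a smooth partition of unity $\chi_0+\chi_1+\chi_2=1$ on $[0,\infty)$, with supports in $[0,2\eta]$, $[\eta,1/\eta]$ and $[1/(2\eta),\infty)$ respectively. Define $K$ by

$$\lambda_k=\chi_0(t)+\chi_1(t)\,p(t,y_{|k|}).$$

This is a convex combination of $1$, $p$ and $0$. Since $r_k$ is convex, $r_k(1)\le1/n$ and $r_k(0)=O(|k|^{-2\gamma})$,

$$\mathrm{MISE}(K)\le W_n(f)+C_f\,(\eta+\eta^{2\gamma-1})\,\nu/n$$

for large $n$, where $C_f$ depends only on $f$.

The sequence $\lambda_k$ is a fixed finite sum of terms $\psi(k/\nu)e^{2\pi\mathrm ika}$ with $\psi\in C_c^\infty(\mathbb R)$. Each term is the coefficient sequence of a translated, dilated and periodized copy of the inverse Fourier transform $\check\psi$. That function has $L^1$ norm at most $\|\check\psi\|_1$. Hence $\|K\|_1\le A(\eta)$ for all $n$.

Apply Theorem 1 with $N=\lceil\nu/\eta\rceil$, so that $\tau_N=0$. The remainder is $O(n^{-1}\log n\log\log n)=o(\nu/n)$. Finally let $\epsilon$ and $\eta$ tend to zero. ∎

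*Proof of Theorem 5.* Again $K$ may be taken even, so that $\kappa$ is real. For each $\alpha\in[0,1)^d$, the functions $e_{k+\alpha}$, $k\in\mathbb Z^d$, form an orthonormal basis of $L^2([0,1]^d)$. The coefficients of $f$ in this basis are $\varphi(k+\alpha)$.

Form the sums (1.1) and (5.1) with $\theta_k=\varphi(k+\alpha)$ and $\lambda_k=\kappa(k+\alpha)$. By Plancherel's theorem, their averages over $\alpha$ are $\mathrm{MISE}(K)$ and $\tau_N$. Fix an $\alpha$ at which their total does not exceed its average. The argument for (4.2) then bounds $\sum\lambda_k^2$ in terms of the first sum.

The periodic function

$$K_\alpha(x)=\sum_{z\in\mathbb Z^d}K(x+z)\,e_{-\alpha}(x+z)$$

has Fourier coefficients $\lambda_k$ and $L^1$ norm at most $A$. Its real part is even and its imaginary part is odd. Therefore the real function $K^\circ=\sqrt2(\mathrm{Re}\,K_\alpha+\mathrm{Im}\,K_\alpha)$ satisfies

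$$\lambda_k=\int K^\circ(x)\cos(2\pi k\cdot x-\tfrac\pi4)\,dx,\qquad \|K^\circ\|_1\le2A,\qquad \|K^\circ\|_2^2=2\sum\lambda_k^2 .$$

Now modify section 3 in three ways.

* Use these shifted cosines in the codes and in (3.2).
* Add to the code a point $\alpha'$ of the grid of mesh $1/n$ in $[0,1)^d$, and add $d\log n$ to its length.
* Let $g_{j,c}$ be the truncated real part of $\sum_k\mu_k\hat\varphi(k+\alpha')e_{k+\alpha'}$ on the cube, where $\hat\varphi$ is the empirical version of $\varphi$ from the first $n_j$ observations. Every competitor is set to zero outside the cube.

Lemma 2 is unchanged, and Lemma 1 is applied to $K^\circ$. It remains to replace $\alpha$ by the nearest grid point, keeping the same $\mu_k\in[0,1]$. This changes the norm of the bias by at most

$$\|f\,(e_{-\alpha}-e_{-\alpha'})\|_2\le2\pi d\sqrt B/n,$$

and the integrated variance by at most $B/n_j$. Since $(x+y)^2\le(1+\delta)x^2+(1+\delta^{-1})y^2$, both changes are absorbed in (5.2). The rest of section 7 applies without change. ∎
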